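\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Number of Moments Needed for Symmetric Models\\ with Variable-size Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous symmetric function of at most $J$ states in $\R^I$ can be written as an outer function of the $\binom{J+I}{I}-1$ power sums of degree at most $J$. This paper asks how far that list can be shortened.

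For every fixed $I\ge2$, the number of smooth moments needed to represent smooth symmetric functions with a Lipschitz outer function is $2IJ-o(J)$. One system of $(2J-1)I$ polynomial moments serves all functions. Conversely, one explicit polynomial requires $2IJ-O(J^{(I+1)/(I+2)})$ moments, even if they are tailored to it. Below this bound, almost every linear compression of the power sums fails even with an arbitrary outer function. With continuously differentiable outer functions, a universal system cannot be shortened at all.

If the moments must be taken unchanged from the original list, $O(J\log\log J)$ of them represent every continuous symmetric function of nonnegative states. Implications for policy function estimation, moment-based equilibria and aggregative games are discussed.
\end{abstract}

\section{Introduction}

Empirical models of oligopoly often replace the states of a firm's rivals by a few sums, called moments. This is done in the first step of two-step estimators \citep{bbl} and in Moment-based Markov Equilibrium \citep{iw}. One attraction of sums is that they can be compared across markets with different numbers of firms.

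\citet{fukasawa} gave this practice an exact foundation. His main result, Proposition 1 of that paper, represents a continuous symmetric function of at most $J$ states, each of dimension $I$, as
\begin{equation}\label{eq:rep}
V(x_1,\dots,x_{J'})=\psi\Big(\sum_{k=1}^{J'}\phi(x_k)\Big),\qquad J'\le J,
\end{equation}
where $\psi$ is continuous and $\phi$ lists all monomials of degree $1$ to $J$. The list is long. With three state variables and fifty firms it has $23{,}425$ entries.

Later work shows that the least possible number of continuous moments lies between $IJ$ and $2IJ+1$. Continuity, however, gives no rate at which errors in the moments pass into $V$, and the functions fitted in practice are Lipschitz on bounded sets. This study determines the number of smooth moments needed when smooth $V$ must have Lipschitz $\psi$. For every fixed $I\ge2$ it lies between
\[
2IJ-C_IJ^{(I+1)/(I+2)}\qquad\text{and}\qquad 2IJ-I .
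\]
In the example above, $297$ moments suffice. The lower bound is the principal contribution. It identifies the leading constant in each dimension, and it holds even when $\phi$ depends on $V$.

The moments attaining the upper bound are linear combinations of monomials, and are harder to interpret than the monomials themselves. A second result therefore keeps the monomials. It shows that Fukasawa's proposition remains true when all but $O(J\log\log J)$ of its roughly $J^I/I!$ moments are deleted.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:main} states the results, Section \ref{sec:app} applies them to games, and Section \ref{sec:concl} concludes. Appendix \ref{sec:add} treats monomials of higher degree. The proofs are in Appendix \ref{sec:proof}.

\section{Literature}\label{sec:lit}

First, this study belongs to the literature on sum decompositions that began with \citet{zaheer}. For $I=1$, exactly $J$ moments are needed \citep{wagstaff}. \citet{chen} proved the representation by power sums for vectors, and showed that $\psi$ can be less regular than $V$. \citet{fukasawa} allowed the size to vary. The closest upper bound is that of \citet{dg}: $2IJ+1$ generic linear combinations of the power sums separate multisets, and so give a continuous $\psi$. \citet{amir} obtained the same count with analytic networks. The count $(2J-1)I$ appears in \citet{dwtlb} for embeddings based on sorting, which are not sums.

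For lower bounds, a fixed continuous $\phi$ needs $IJ$ components \citep{joshi,amir}. \citet{syed} proved the bound $I(J-1)$ when $\phi$ may depend on $V$, even for approximation. These results assume less regularity than Proposition \ref{prop:lower}, but leave a gap of a factor two. The use below of one input as a probe is similar to their use of one input as a label.

Second, invariant theory asks which power sums separate multisets. For $I=2$, \citet{reimers} found a set of order $J\log J$, which also works for complex states. In higher dimensions, the hyperbolic-cross interpolation spaces of \citet{sauer} give monomial sets of order $J(\log J)^{I-1}$. Proposition \ref{prop:monomial} lowers both orders to $J\log\log J$ for nonnegative states.

Finally, the proofs borrow several ideas. Projecting away from secant directions goes back to Whitney's embedding theorem, and was used for Lipschitz invariants by \citet{cahill}. Combining solutions at different scales through a piecewise affine function of the exponents is Viro's patchworking \citep[see][]{sturmfels}. \citet{draisma} used such subdivisions to bound dimensions of secant varieties. Placing points on planes follows the Horace method of \citet{ah}. Random test sets come from \citet{hs}, and the count of zero patterns from \citet{rbg}. The main new ingredient is Proposition \ref{prop:limits}, which finds a linear space of nearly maximal dimension among limits of differences of real multisets.

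\section{Representation of symmetric functions with few moments}\label{sec:main}

Let $\Omega\subset\R^I$ be compact and $\Omega^{\le J}=\bigcup_{J'=0}^J\Omega^{J'}$. Tuples that differ only in order are regarded as the same multiset.

\begin{defn}
A function $V:\Omega^{\le J}\to\R$ is \emph{symmetric} if it depends only on the multiset. It is \emph{continuous} if its restriction to each $\Omega^{J'}$ is continuous, and \emph{smooth} if each restriction extends to a $C^\infty$ function on $\R^{IJ'}$. A map $\phi:\R^I\to\R^K$ is smooth if it is $C^\infty$.
\end{defn}

\begin{defn}
Let $\eta(x)=(x^s)_{1\le|s|\le J}$, where $s\in\Z_+^I$ and $|s|=\sum_is_i$. It has $\kappa(I,J)=\binom{J+I}{I}-1$ components. For a multiset $X$, the \emph{power sums} and the \emph{moments of $\phi$} are
\[
H(X)=\sum_{x\in X}\eta(x),\qquad \Phi(X)=\sum_{x\in X}\phi(x).
\]
\end{defn}

Power sums cannot detect a state equal to zero, so we use the following condition.
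\begin{quote}
(Z) Either $0\notin\Omega$, or appending a zero state never changes the value of $V$.
\end{quote}
It covers both alternative hypotheses of \citet{fukasawa}, and can always be arranged by translating $\Omega$.

\begin{prop}\label{prop:upper}
Let $\Omega\subset\R^I$ be compact and $K=(2J-1)I$. There is a $K\times\kappa(I,J)$ matrix $A$ with the following property. For $\phi=A\eta$, every continuous symmetric $V$ satisfying (Z) has a representation \eqref{eq:rep} with $\psi:\R^K\to\R$ continuous. If $V$ is smooth, $\psi$ can be chosen Lipschitz.
\end{prop}

The next proposition shows that the count is asymptotically optimal, and that the regularity cannot be raised to $C^1$. Consider the symmetric polynomial
\[
V^*(X)=\|H(X)\|^2,
\]
which satisfies (Z) on every domain.

\begin{prop}\label{prop:lower}
For each $I\ge2$ there is a constant $C_I$ such that the following holds for all $J\ge2$. Let $\Omega$ have nonempty interior, and suppose that $V^*=\psi\circ\Phi$ on $\Omega^J$ for a smooth $\phi:\R^I\to\R^K$ and some $\psi:\R^K\to\R$.

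(a) If $\psi$ is locally Lipschitz, then
\[
K\ \ge\ \underline K(I,J):=2IJ-C_IJ^{(I+1)/(I+2)} .
\]

(b) If $\psi$ is $C^1$, then $K\ge\kappa(I,J-1)$. If the same $\phi$ represents every symmetric polynomial on $\Omega^J$ with a $C^1$ outer function, then $K\ge\kappa(I,J)$.
\end{prop}

The last bound is attained by $\phi=\eta$. Hence the optimal size of a universal smooth system is exactly $\kappa(I,J)$ for $C^1$ outer functions, and $2IJ-o(J)$ for Lipschitz ones.

The idea behind (a) is as follows. Moving $m$ states $x_l$ slightly in directions $c_l$ changes the moment of a function $f$ at the rate $\sum_lc_l\cdot\nabla f(x_l)$. These functionals depend on $2Im$ parameters. We show that, as the states merge, their limits fill a \emph{linear} space of dimension $2Im-o(m)$. Any smaller system of moments is annihilated by a nonzero element of that space.

The same bound has a consequence that involves no regularity of $\psi$.

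\begin{cor}\label{cor:generic}
Let $I,J\ge2$, let $\Omega$ have nonempty interior, and let $K<\underline K(I,J)$.

(a) For every smooth $\phi:\R^I\to\R^K$ there are arbitrarily small matrices $E$ such that two distinct multisets in $\Omega^J$ have the same moments of $\phi+E\eta$.

(b) For almost every $K\times\kappa(I,J)$ matrix $A$, two distinct multisets in $\Omega^J$ have the same moments of $A\eta$.
\end{cor}

Almost every $A$ separates all multisets once $K\ge2IJ+1$ \citep{dg}. Random compression of the power sums therefore passes from almost sure failure to almost sure success at $K=2IJ-o(J)$.

\begin{example}[Price and quality]\label{ex:plane}
Let $I=2$, and view a product's price and quality as one complex number $x$. By Newton's identities, the real and imaginary parts of $x,x^2,\dots,x^J$ separate multisets of size $J$. Thus $2J$ moments suffice for a continuous $\psi$. By Propositions \ref{prop:upper} and \ref{prop:lower}, a Lipschitz $\psi$ takes $4J-o(J)$ smooth moments. By Corollary \ref{cor:generic}, for large $J$ the shorter system stops separating after an arbitrarily small change in its coefficients.
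\end{example}

\begin{rem}
The restriction $I\ge2$ is needed, since $\kappa(1,J)=J$. Some smoothness of $V$ is also needed in Proposition \ref{prop:upper}: a Lipschitz $V$ need not be a Lipschitz function of the full vector $H$ \citep[Example 3.2]{chen}.
\end{rem}

We now require the moments to be individual power sums.

\begin{prop}\label{prop:monomial}
For each $I\ge2$ there is a constant $C_I'$ such that, for every $J\ge3$, there is a set $S\subset\{s\in\Z_+^I:1\le|s|\le J\}$ with
\[
|S|\le C_I'\,J\log\log J
\]
and the following property. For every compact $\Omega\subset[0,\infty)^I$, every continuous symmetric $V$ satisfying (Z) has a representation \eqref{eq:rep} with $\phi(x)=(x^s)_{s\in S}$ and $\psi$ continuous.
\end{prop}

Since $IJ$ moments are necessary, this is optimal up to a factor of order $\log\log J$. In games, $V$ also depends on variables that are not permuted, such as the firm's own state.

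\begin{cor}\label{cor:own}
Let $\Upsilon$ be a compact subset of a Euclidean space. Propositions \ref{prop:upper} and \ref{prop:monomial} hold, with the same maps $\phi$, for functions on $\Omega^{\le J}\times\Upsilon$ that are symmetric and satisfy (Z) for each $y\in\Upsilon$. The representation is $V(X,y)=\psi(\Phi(X),y)$, and all regularity is understood jointly in both arguments.
\end{cor}

\section{Game-theoretic Applications}\label{sec:app}

In this section a firm has at most $J$ rivals, and all states lie in compact sets.

\subsection{Two-step policy function estimation}

Suppose that a conditional choice probability is smooth, is symmetric in the rivals' states, and satisfies (Z). By Corollary \ref{cor:own}, it is one Lipschitz function of the firm's own state, the market variables and $(2J-1)I$ moments, whatever the number of rivals. The moments can be fixed before the data are seen. An error in them changes the probability by at most a constant multiple of that error. Proposition \ref{prop:lower} shows that estimating smooth moments from the data cannot reduce their worst-case number by more than $o(J)$.

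\subsection{Moment-based Markov equilibrium}

Take $0\notin\Omega$. The moments in Propositions \ref{prop:upper} and \ref{prop:monomial} determine the multiset of rivals' states. A firm that observes them and its own state can therefore follow any anonymous Markov strategy, so the aggregation loses no information. This takes linearly many moments, or $O(J\log\log J)$ ordinary cross moments. The lower bounds concern continuous states and do not apply to finite state spaces.

\subsection{Aggregative games}

\citet{fukasawa} extended the aggregative games of \citet{ch} to vector aggregates. By Corollary \ref{cor:own}, every smooth anonymous game with actions in $\Omega$ has payoffs that are Lipschitz in the player's own action and an aggregate of dimension $(2J-1)I$. If a payoff is $V^*$ of the rivals' actions, such an aggregate needs dimension $2IJ-o(J)$, provided all rivals contribute through the same smooth map.

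\section{Conclusions}\label{sec:concl}

For every fixed $I\ge2$, this paper has determined the number of smooth moments in a universal representation, asymptotically for Lipschitz outer functions and exactly for $C^1$ ones. It has also shown that nearly linearly many of the original power sums give a continuous representation.

Several questions remain. The optimal constant for a merely continuous $\psi$ and specially designed moments is not determined here for $I\ge3$, and Example \ref{ex:plane} shows that it can differ from the Lipschitz one. The lower bound does not cover nonsmooth $\phi$. The proofs give no useful bound on the Lipschitz constant, and do not decide whether the factor $\log\log J$ is necessary.

\appendix

\section{Additional results}\label{sec:add}

The factor $\log\log J$ disappears if the degree may slightly exceed $J$.

\begin{prop}\label{prop:higher}
Fix $I$ and $\varepsilon>0$. The representation in Proposition \ref{prop:monomial} holds with $O(J)$ monomials of degree $O(J^{1+\varepsilon})$, where the constants depend on $I$ and $\varepsilon$.
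\end{prop}

\section{Proof}\label{sec:proof}

In all counting estimates, constants in $O(\cdot)$ depend only on $I$. We use four published results.
\begin{itemize}
\item[(F1)] The components of $H$ generate the algebra of symmetric polynomials on $(\R^I)^J$ \citep{weyl}. In particular, $H$ separates multisets of size $J$.
\item[(F2)] If a finite group acts orthogonally on $\R^n$ and $p_1,\dots,p_r$ generate its invariant polynomials, every $C^\infty$ invariant function equals $g(p_1,\dots,p_r)$ for some $g\in C^\infty(\R^r)$ \citep{schwarz}.
\item[(F3)] Closures and projections of semialgebraic sets are semialgebraic. Semialgebraic maps do not increase dimension, and injective ones preserve it. If $G$ is nonempty and semialgebraic, then $\dim(\overline G\setminus G)<\dim G$ \citep[Chapter 2]{bcr}.
\item[(F4)] For $n\ge1$ and $p\ge5$, vanishing of the value and gradient at $q$ general points of $\mathbb C^n$ imposes $\min\{q(n+1),\binom{p+n}{n}\}$ independent conditions on polynomials of degree at most $p$ \citep{ah}.
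\end{itemize}
The central inequality is
\begin{equation}\label{eq:stable}
\|H(X)-H(Y)\|\le L\,\|\Phi(X)-\Phi(Y)\| .
\end{equation}

\subsection{Proof of Proposition \ref{prop:upper}}

The first lemma includes the variable $y$. The proofs of Propositions \ref{prop:upper} and \ref{prop:monomial} therefore also prove Corollary \ref{cor:own}.

\begin{lem}\label{lem:reduce}
Let $\phi$ be continuous with $\phi(0)=0$, let $\Omega_0=\Omega\cup\{0\}$, and let $V(X,y)$ be continuous, symmetric and satisfy (Z). If $\Phi$ separates the multisets in $\Omega_0^J$, then $V(X,y)=\psi(\Phi(X),y)$ with $\psi$ continuous. If \eqref{eq:stable} holds on $\Omega_0^J$, then $\Phi$ separates these multisets, and $\psi$ can be chosen Lipschitz whenever $V$ is smooth.
\end{lem}

\begin{proof}
We first find a symmetric function $\overline V$ on the whole Euclidean space with $\overline V(X,0,\dots,0,y)=V(X,y)$, where $X$ is padded to length $J$. If $0\in\Omega$, extend $V|_{\Omega^J\times\Upsilon}$ and use (Z). If $0\notin\Omega$, then $\Omega_0^J\times\Upsilon$ is a finite disjoint union of compact pieces, indexed by the positions of the zeros. On each piece apply $V$ to the nonzero entries, extend, and combine the extensions with smooth cutoff functions. In both cases, average over permutations. The result is continuous, and can be taken smooth if $V$ is smooth.

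Padding does not change $\Phi$. The map $(X,y)\mapsto(\Phi(X),y)$ is a continuous injection on the compact quotient of $\Omega_0^J\times\Upsilon$ by permutations. So $\overline V$ is a continuous function on its image, and Tietze's theorem gives $\psi$.

Under \eqref{eq:stable}, separation follows from (F1). For smooth $V$, (F1) and (F2) give $\overline V=g(H(X),y)$ with $g$ smooth, hence Lipschitz on bounded sets. By \eqref{eq:stable}, $\psi$ is Lipschitz on the image. A real Lipschitz function on a subset extends to the whole space.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write $\kappa=\kappa(I,J)$. Let $G$ be the set of triples $(X,Y,u)$ with $X,Y\in(\R^I)^J$, $H(X)\ne H(Y)$, and $u$ the unit vector in the direction of $H(X)-H(Y)$. It is semialgebraic of dimension $2IJ$. Put $U=\{u:(0,0,u)\in\overline G\}$.

We have $\eta(x+z)=\eta(z)+B_z\eta(x)$, where the matrix $B_z$ is invertible and polynomial in $z$. Translating all states by $z$ thus multiplies $H(X)-H(Y)$ by $B_z$. Consequently
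\[
(z,u)\mapsto\big((z,\dots,z),\,(z,\dots,z),\,B_zu/\|B_zu\|\big)
\]
is a semialgebraic injection of $\R^I\times U$ into $\overline G\setminus G$. By (F3), $\dim U\le2IJ-1-I=K-1$.

For each $u\in U$, the matrices with $Au=0$ form a subspace of codimension $K$. The matrices that annihilate some $u\in U$ therefore form a set of dimension at most $K\kappa-1$. Choose $A_0$ outside it. Then \eqref{eq:stable} holds for $\phi=A_0\eta$, with some $L$, whenever all states lie in a small enough ball around $0$. Otherwise there would be $(X_n,Y_n,u_n)\in G$ with $X_n,Y_n\to0$ and $A_0u_n\to0$, and a limit point of $u_n$ would lie in $U\cap\ker A_0$.

Choose $\rho>0$ so that $\rho\Omega_0$ lies in this ball. We have $\eta(\rho x)=D_\rho\eta(x)$ with $D_\rho$ diagonal and invertible. Hence $A=A_0D_\rho$ satisfies \eqref{eq:stable} on $\Omega_0^J$ with another constant, and Lemma \ref{lem:reduce} applies.
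\end{proof}

\subsection{A linear space of limits}

A \emph{configuration} of length $m$ is a list $\theta=(x_l,c_l)_{l=1}^m$ of points and vectors in $\R^I$. Repeated points and zero vectors are allowed. It defines the functional
\[
T_\theta f=\sum_{l=1}^mc_l\cdot\nabla f(x_l).
\]
A functional $T$ is an \emph{$m$-limit at $z$} if there is a sequence of configurations of length at most $m$, all of whose points tend to $z$, along which $T_\theta f\to Tf$ for every smooth $f$. The vectors $c_l$ need not stay bounded.

\begin{prop}\label{prop:limits}
Let $I\ge2$ and $m\ge1$. There is a set $\Lambda\subset\{s\in\Z_+^I:1\le|s|\le m\}$ with
\[
|\Lambda|\ge2Im-O\big(m^{(I+1)/(I+2)}\big)
\]
such that, for every $z\in\R^I$ and $\tau\in\R^\Lambda$, the functional $f\mapsto\sum_{s\in\Lambda}\tau_s\,\partial^sf(z)/s!$ is an $m$-limit at $z$.
\end{prop}

For a finite-dimensional space $W$ of polynomials, let
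\[
\Nul_\theta(W)=\{f\in W:\ \nabla f(x_l)=0\text{ and }\nabla^2f(x_l)c_l=0\text{ for all }l\}.
\]
This is the annihilator of the image of the derivative of $\theta\mapsto T_\theta|_W\in W^*$. Call $\theta$ a \emph{regular zero} for $W$ if $T_\theta$ vanishes on $W$ and $\Nul_\theta(W)=0$, so that this derivative is onto. A regular zero for $W$ is one for every subspace of $W$.

Appending pairs to $\theta$ can only shrink $\Nul_\theta(W)$. If $\Nul_\theta(W)$ contains a nonconstant $f$, appending a \emph{null pair} $(x,0)$ with $\nabla f(x)\ne0$ lowers its dimension and leaves $T_\theta$ unchanged.

Let $Q_b$ denote the polynomials in two variables of degree less than $b$ in each.

\begin{lem}\label{lem:plane}
For every $a\ge2$ there are distinct reals $t_1,\dots,t_a$ and a configuration $\theta$ in $\R^2$ of length $a^2$, with points $(t_i,t_k)$, such that $T_\theta$ vanishes on $Q_{2a-1}$, $\dim\Nul_\theta(Q_{2a})\le a$, and every vector of $\theta$ has nonzero second component.
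\end{lem}

\begin{proof}
For distinct nodes put $h(t)=\prod_i(t-t_i)$ and
\[
w_i=h'(t_i)^{-2},\qquad \beta_i=2\sum_{k\ne i}(t_i-t_k)^{-1},\qquad \sigma_i=\sum_{k\ne i}(t_i-t_k)^{-2}.
\]
The Hermite basis polynomial $w_k(1-\beta_k(t-t_k))\,h(t)^2/(t-t_k)^2$ has value $\delta_{ik}$ and derivative $0$ at $t_i$. Differentiating it twice shows that every $g$ of degree less than $2a$ with all $g'(t_i)=0$ satisfies $g''(t_i)=\sum_kM_{ik}g(t_k)$, where
\[
M_{ii}=-\beta_i^2-2\sigma_i,\qquad M_{ik}=\frac{w_k}{w_i}\cdot\frac{2(1-\beta_k(t_i-t_k))}{(t_i-t_k)^2}\quad(i\ne k).
\]

\emph{Choice of nodes.} When all $\beta_i\ne0$, the matrix $N=\diag(\beta_i^{-2})M$ is similar to the matrix $\widetilde N$ with entries
\[
\widetilde N_{ii}=-1-\frac{2\sigma_i}{\beta_i^2},\qquad \widetilde N_{ik}=\frac{2(1-\beta_k(t_i-t_k))}{\beta_i^2(t_i-t_k)^2}\quad(i\ne k).
\]
We claim that there are nodes with all $\beta_i\ne0$ for which the eigenvalues are arbitrarily close to the $a$ distinct numbers
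\[
0,\qquad -3,\qquad -1-\frac1{2(i-1)}\quad(3\le i\le a).
\]
For $a=2$ the diagonal entries are $-3/2$ and the others are $3/2$, so the eigenvalues are $0$ and $-3$.

For $a\ge3$, fix $a-1$ suitable nodes and let $t_a\to\infty$. The old $\beta_i$ and the old block of $\widetilde N$ converge to their previous values. Also $\beta_a\sim2(a-1)/t_a$ and $\sigma_a\sim(a-1)/t_a^2$, so $\widetilde N_{aa}\to-1-1/(2(a-1))$. For $i<a$, both $t_a^2\widetilde N_{ia}$ and $t_a^{-1}\widetilde N_{ai}$ stay bounded. Multiply the last column by $t_a^{3/2}$ and divide the last row by the same number. This is a similarity, and afterwards the off-diagonal entries of that row and column tend to zero. The claim follows by continuity of eigenvalues. Fix nodes for which the eigenvalues of $N$ are distinct.

\emph{The configuration.} Attach to $(t_i,t_k)$ the vector $w_iw_k(\beta_k,-\beta_i)$. If $\deg g\le2a-2$, the residues of $g/h^2$ sum to zero, which says
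\[
\sum_iw_ig'(t_i)=\sum_iw_i\beta_ig(t_i).
\]
Call this number $\gamma(g)$. On a product $g_1(x_1)g_2(x_2)\in Q_{2a-1}$, the functional $T_\theta$ takes the value $\gamma(g_1)\gamma(g_2)-\gamma(g_1)\gamma(g_2)=0$. So it vanishes on $Q_{2a-1}$.

\emph{The dimension.} Let $f\in\Nul_\theta(Q_{2a})$ and $F=(f(t_i,t_k))_{i,k}$. Since $\nabla f$ vanishes on the grid, the values of $f_{11}$ and $f_{22}$ there form the matrices $MF$ and $FM^\top$. The Hessian condition at $(t_i,t_k)$ is
\[
\frac{f_{11}}{\beta_i^2}=\frac{f_{12}}{\beta_i\beta_k}=\frac{f_{22}}{\beta_k^2}.
\]
Hence $NF=FN^\top$. As $N$ has distinct eigenvalues, the solutions $F$ form a space of dimension $a$. Finally, $F$ determines $f$. Indeed, if $F=0$, then $f,f_1,f_2,f_{12}$ all vanish on the grid, and Hermite interpolation in each variable gives $f=0$.
\end{proof}

Now write $x=(x_1,x_2,y)$ with $y\in\R^{I-2}$. Let $P_p$ be the polynomials in $y$ of degree at most $p$. Put $D(p)=\binom{p+I-2}{I-2}$ for $p\ge0$, and $D(p)=0$ for $p<0$.

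\begin{lem}\label{lem:tile}
Let $a\ge2$, $b=2a-1$, $p\ge5$ and $W=Q_b\otimes P_p$. Put $r=1$ if $I=2$, and $r=2\lceil D(p)/I\rceil$ if $I\ge3$. For every monomial $g=x_1^{e_1}x_2^{e_2}$, the span of the nonconstant monomials in $gW$ has a regular zero of length at most $r(a^2+a)+2a$.
\end{lem}

\begin{proof}
\emph{Step 1: there is a $\theta$ of length $ra^2$ with $T_\theta|_W=0$ and $\dim\Nul_\theta(W)\le ra$.}
For $I=2$ this is Lemma \ref{lem:plane}. Let $I\ge3$ and $q=r/2$. Let $\theta_0$ be the planar configuration of that lemma. Let $\theta_1$ be a translate of it in the first coordinate, chosen so that the two grids together have $2a$ distinct first coordinates. For $\nu\in\{0,1\}$, let $E_\nu$ send $f\in Q_{2a}$ to the list of numbers $f(x_l)$ and $c_l\cdot\nabla f(x_l)$ over the pairs of $\theta_\nu$.

The map $(E_0,E_1)$ is injective. To see this, let $f$ be in its kernel. On each line $x_2=t_k$ it has $2a$ zeros, so it vanishes there, and so does $\partial_1f$. The second components of the vectors are nonzero, so $\partial_2f$ also has $2a$ zeros on each such line and vanishes there. Thus $f$ has $a$ double roots as a polynomial in $x_2$, and $f=0$.

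Choose real points $y_{\nu,1},\dots,y_{\nu,q}$ for $\nu=0,1$ with the following property: for each $\nu$, the only element of $P_p$ that vanishes at all $2q$ points, and has zero gradient at the points with index $\nu$, is $0$. Such points exist. By (F4), $q$ general double points leave a space of dimension at most $\max\{0,D(p)-q(I-1)\}\le q$, and $q$ further general points reduce it to zero. For each $\nu$ the property thus holds on a nonempty Zariski open set, and the intersection of these two sets contains real points.

Place a copy of $\theta_\nu$ in each plane $y=y_{\nu,i}$, with its vectors parallel to that plane. Each copy annihilates $W$. For $f\in\Nul_\theta(W)$, the components of the defining equations along and across the planes give
\[
f(\cdot,y_{\nu,i})\in\Nul_{\theta_\nu}(Q_{2a}),\qquad E_\nu\big(\partial_{y_k}f(\cdot,y_{\nu,i})\big)=0\quad\text{for all }k.
\]
Suppose that all $2q$ restrictions $f(\cdot,y_{\nu,i})$ are zero. Each component of $y\mapsto E_\nu f(\cdot,y)$ then lies in $P_p$, vanishes at all $2q$ points, and has zero gradient at those with index $\nu$. So it is zero, and injectivity of $(E_0,E_1)$ gives $f=0$. Restriction to the planes is therefore injective on $\Nul_\theta(W)$, and $\dim\Nul_\theta(W)\le2qa$.

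\emph{Step 2: the case $g=1$.} Let $W_0$ be the span of the nonconstant monomials in $W$. Appending at most $ra$ null pairs gives a regular zero for $W_0$.

\emph{Step 3: the case $g\ne1$.} Let $\mathbf 1=(1,\dots,1)$. Consider the polynomials $u\mapsto g(\mathbf 1+\delta u)u^s$, with $u^s$ running over the monomials of $W_0$. At $\delta=0$ they are the basis of $W_0$. By Step 2 and the implicit function theorem, their span has a regular zero of the same length for some $\delta>0$. The space $W$ is invariant under translations and dilations. The substitution $x=\mathbf 1+\delta u$ thus gives a regular zero $\theta$ for
\[
W'=\{f\in gW:f(\mathbf 1)=0\}.
\]
On $gW$, the functional $T_\theta$ is therefore a multiple of evaluation at $\mathbf 1$.

Suppose $e_1>0$; the case $e_2>0$ is the same. The restrictions of $gW$ to the line $(t,1,\dots,1)$ form a space of dimension $b$ containing no nonzero constant. Derivatives at points of the line span its dual. So, on $gW$, evaluation at $\mathbf 1$ is given by a configuration of length $b$. Append that configuration, with its vectors scaled so that the total functional vanishes on $gW$. Now $\Nul_\theta(gW)$ meets the hyperplane $W'$ only in $0$, so its dimension is at most one. One null pair removes it. We have appended at most $b+1=2a$ pairs.
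\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
By translation, take $z=0$. We may assume that $m$ is large, since otherwise $\Lambda=\emptyset$ will do. The integer $a\ge5$ and the irrational number $R\in(0,ab)$, where $b=2a-1$, are chosen in Step 4.

\emph{Step 1: the exponents.} Let $\ell$ be the continuous piecewise affine function with $\ell(0)=0$ and slope $2-i/a$ on $[ib-\frac12,(i+1)b-\frac12]$ for $0\le i<a$. Extend the first and last pieces to the whole line. All slopes lie in $[1,2]$, and $\ell$ is rational at integers. By concavity, $\ell=\min_i\ell_i$, where the $\ell_i$ are its affine pieces. At the integers $ib,\dots,(i+1)b-1$, only $\ell_i$ attains the minimum.

For $s=(s_1,s_2,\alpha)\in\Z_+^I$ and $j\in\{0,\dots,a-1\}^2$, put
\[
\lambda_j(s)=\ell_{j_1}(s_1)+\ell_{j_2}(s_2)+b|\alpha|-R,\qquad
\Lambda=\{s\ne0:\ \ell(s_1)+\ell(s_2)+b|\alpha|<R\}.
\]
Every $s\in\Lambda$ has $|s|<ab$. So $\Lambda$ is partitioned into the sets
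\[
\Lambda_j=\{s\in\Lambda:\lfloor s_1/b\rfloor=j_1,\ \lfloor s_2/b\rfloor=j_2\}.
\]
By construction, and because $R$ is irrational,
\begin{equation}\label{eq:signs}
\begin{aligned}
&\lambda_j(s)<0\ \text{ and }\ \lambda_k(s)>\lambda_j(s)\text{ for }k\ne j&&\text{if }s\in\Lambda_j,\\
&\lambda_k(s)>0\ \text{ for all }k&&\text{if }s\notin\Lambda\cup\{0\}.
\end{aligned}
\end{equation}
Let $p_j=\lfloor(R-\ell(j_1b)-\ell(j_2b))/b\rfloor<a$. Every $s\in\Lambda_j$ has $|\alpha|\le p_j$. We discard the indices with $p_j<0$, for which $\Lambda_j$ is empty. For the others, apply Lemma \ref{lem:tile} with $p=\max\{p_j,5\}$ and $g=x_1^{j_1b}x_2^{j_2b}$. It gives a regular zero $\theta_j^0$, of some length $m_j$, for the span of $\{x^s:s\in\Lambda_j\}$.

\emph{Step 2: gluing.} Write $\lambda_j(s)=\lambda_j(0)+v_j\cdot s$. Every entry of $v_j$ is at least $1$. For $0<\epsilon<1$ let $\Delta_j=\diag(\epsilon^{v_{j1}},\dots,\epsilon^{v_{jI}})$, and define
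\[
T^\epsilon f=\sum_j\epsilon^{\lambda_j(0)}\,T_{\theta_j}(f\circ\Delta_j).
\]
This is the functional of a configuration of length $\sum_jm_j$, and
\[
T^\epsilon x^s=\sum_j\epsilon^{\lambda_j(s)}\,T_{\theta_j}x^s .
\]
For $s\in\Lambda_j$, the equation $T^\epsilon x^s=\tau_s$ is equivalent to
\[
T_{\theta_j}x^s+\sum_{k\ne j}\epsilon^{\lambda_k(s)-\lambda_j(s)}\,T_{\theta_k}x^s=\epsilon^{-\lambda_j(s)}\tau_s .
\]
By \eqref{eq:signs}, all powers of $\epsilon$ here are positive. Treat them as parameters. When they are zero, the system splits into one block for each $j$, and $(\theta_j^0)_j$ is a solution with surjective derivative. The implicit function theorem gives solutions $\theta_j(\epsilon)\to\theta_j^0$ as $\epsilon\to0$.

Along these solutions, all points of $T^\epsilon$ tend to $0$. We have $T^\epsilon x^s=\tau_s$ for $s\in\Lambda$, and $T^\epsilon1=0$. By \eqref{eq:signs}, $T^\epsilon x^s\to0$ for every other $s$. For smooth $f$, the remainder after its Taylor polynomial of degree $n$ has gradient bounded by a multiple of $\|x\|^n$ near $0$. Its contribution to $T^\epsilon f$ is thus bounded by a multiple of $\sum_j\epsilon^{\lambda_j(0)+n}$, which tends to zero when $n$ is large. Hence $T^\epsilon f\to\sum_{s\in\Lambda}\tau_s\partial^sf(0)/s!$.

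\emph{Step 3: the length.} The slopes of $\ell$ are at most $2$. So $\Lambda_j$ contains every nonzero $s$ with $(s_1,s_2)$ in the $j$th square and $|\alpha|\le p_j-4$. Therefore
\[
|\Lambda_j|\ge b^2D(p_j-4)-1 .
\]
For $I\ge3$, Lemma \ref{lem:tile} gives $2Im_j\le4(a^2+a)(D(p)+I)+4Ia$. Moreover,
\[
4(a^2+a)-b^2=8a-1,\qquad D(p)=O(a^{I-2}),\qquad D(p)-D(p_j-4)=O(a^{I-3}).
\]
Thus $2Im_j\le|\Lambda_j|+O(a^{I-1})$.

For $I=2$ we have $4m_j\le4a^2+12a$, which is at most $|\Lambda_j|+O(a)$ if $p_j\ge4$. Only $O(a)$ indices have $0\le p_j<4$, because $p_j$ falls by at least one when $j_1$ rises by one.

Summing over the at most $a^2$ indices gives, in both cases,
\begin{equation}\label{eq:count}
2I\sum_jm_j\le|\Lambda|+C\,a^{I+1},
\end{equation}
where $C$ depends only on $I$.

\emph{Step 4: the parameters.} Let $R$ run through $\sqrt2-1+k$ for $k=0,\dots,ab-1$. At the first value, $\Lambda$ is empty. At the last, it contains all nonzero $s$ with $s_1,s_2<ab/8$ and $|\alpha|\le a/4$, so $|\Lambda|$ is at least a positive multiple of $a^{I+2}$. Each increase of $k$ adds at most one exponent for each pair $(s_2,\alpha)$, hence $O(a^I)$ exponents.

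Take $a=\lceil C'm^{1/(I+2)}\rceil$, with $C'$ depending only on $I$ and so large that $|\Lambda|>2Im$ at the last value. Take the largest $R$ in the list for which $|\Lambda|+Ca^{I+1}\le2Im$. It exists because $m$ is large. Then $\sum_jm_j\le m$ by \eqref{eq:count}, and $|\Lambda|\ge2Im-O(a^{I+1})$ by maximality. Finally, $|s|<ab=O(m^{1/2})$ on $\Lambda$, so $|s|\le m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower} and Corollary \ref{cor:generic}}

Fix an open ball $\mathcal B\subset\Omega$ with center $z$.

\begin{lem}\label{lem:bound}
Let $\phi:\R^I\to\R^K$ be smooth and $m\le J$. If \eqref{eq:stable} holds on $\mathcal B^m$, then $K\ge2Im-O(m^{(I+1)/(I+2)})$.
\end{lem}

\begin{proof}
Apply \eqref{eq:stable} to $X=(x_l+\epsilon c_l)_l$ and $Y=(x_l)_l$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $\|T_\theta\eta\|\le L\|T_\theta\phi\|$ for every configuration in $\mathcal B$ of length at most $m$. The inequality passes to every $m$-limit at $z$.

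If $K<|\Lambda|$, some nonzero functional $T$ in the linear space of Proposition \ref{prop:limits} has $T\phi=0$. Then $T\eta=0$, so $T$ annihilates all polynomials of degree at most $J$. But $T(x-z)^s=\tau_s\ne0$ for some $s\in\Lambda$, a contradiction.
\end{proof}

Choose $C_I$ so that the bound in Lemma \ref{lem:bound} is at least $\underline K(I,J)$ for both $m=J-1$ and $m=J$.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $X\in\Omega^{J-1}$ and $x,x'\in\Omega$, expanding $V^*(X,x)-V^*(X,x')$ gives
\[
2H(X)\cdot(\eta(x)-\eta(x'))=\psi(\Phi(X)+\phi(x))-\psi(\Phi(X)+\phi(x'))-\|\eta(x)\|^2+\|\eta(x')\|^2 .
\]
The vectors $\eta(x)-\eta(x')$ span $\R^{\kappa(I,J)}$, because $\Omega$ has interior points. Choosing a basis among them, we obtain $H=\Psi\circ\Phi$ on $\Omega^{J-1}$, where $\Psi$ is locally Lipschitz or $C^1$ whenever $\psi$ is.

(a) In this case \eqref{eq:stable} holds on $\Omega^{J-1}$, and Lemma \ref{lem:bound} applies.

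(b) We have $H=\Psi\circ\Phi$ on $\Omega^m$ with $\Psi$ of class $C^1$. Here $m=J-1$ for the first assertion. For the second, $m=J$, since each component of $H$ is a symmetric polynomial. The chain rule gives $T_\theta\eta=D\Psi(\Phi(X))\,T_\theta\phi$, where $X$ lists the $m$ points of $\theta$. Pad shorter configurations with null pairs at $z$. Every $m$-limit $T$ at $z$ then satisfies
\[
T\eta=D\Psi(m\phi(z))\,T\phi .
\]
For $1\le k\le m$, the directional derivative $\partial_v^kf(z)$ is an $m$-limit, being the limit of the difference quotients of order $k-1$ of $\partial_vf$. These functionals span all derivatives at $z$ of orders $1$ to $m$. The vectors $T\eta$ therefore span a space of dimension at least $\kappa(I,m)$. They lie in the range of one matrix with $K$ columns, so $K\ge\kappa(I,m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
By Lemma \ref{lem:bound}, \eqref{eq:stable} fails on $\mathcal B^J$ for every $L$. So there are $X,Y\in\mathcal B^J$ such that $u=H(X)-H(Y)$ and $v=\Phi(X)-\Phi(Y)$ satisfy $\|v\|<\|u\|/L$. The matrix $E=-vu^\top/\|u\|^2$ has norm less than $1/L$, and $v+Eu=0$. This proves (a).

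Taking $\phi=A\eta$ shows that the matrices $A$ that fail to separate the multisets in $\mathcal B^J$ are dense. They form a semialgebraic set by (F3). Its complement is semialgebraic with empty interior, and so has measure zero.
\end{proof}

\subsection{Proof of Propositions \ref{prop:monomial} and \ref{prop:higher}}

A \emph{signed multiset with $n$ terms} is a measure $\mu=\sum_{l=1}^n\pm\delta_{x_l}$ on $[0,\infty)^d$ in which no two terms cancel. Here $1\le d\le I$. Write $\mu[s]=\int x^s\,d\mu$, with $0^0=1$. A set of exponents \emph{detects} $\mu$ if it contains some $s$ with $\mu[s]\ne0$. For an integer $R$ and $F\subset\{1,\dots,d\}$, let $[R]^F$ be the set of exponents with entries in $\{1,\dots,R\}$ on $F$ and zero elsewhere.

The first lemma is a Schwartz--Zippel bound in the exponents.

\begin{lem}\label{lem:density}
Let $\mu\ne0$, and suppose that each coordinate takes at most $k$ values on its support. Then for some $F$, the moment $\mu[s]$ vanishes on at most a fraction $dk/R$ of $[R]^F$.
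\end{lem}

\begin{proof}
Choose $F$ maximal among the sets of nonzero coordinates of points in the support. Only points whose set of nonzero coordinates is exactly $F$ contribute to $\mu[s]$ for $s\in[R]^F$. So it suffices to treat a nonzero measure on $(0,\infty)^{|F|}$. We use induction on $|F|$, the case $F=\emptyset$ being trivial.

Choose a nonzero fiber of the first coordinate. Its moment is nonzero outside a fraction $(|F|-1)k/R$ of the remaining exponents. For such exponents, $s_1\mapsto\mu[s]$ is a nontrivial combination of at most $k$ exponentials with distinct positive bases. By Rolle's theorem it has fewer than $k$ real zeros.
\end{proof}

\begin{lem}\label{lem:hit}
Let $G$ be a finite set of exponents and $0<\rho<1$. Consider $M$ families of signed multisets, each parametrized by a subset of $\R^p\times\R^{p'}$. Suppose that in each family, every $\mu[s]$ with $s\in G$ is a polynomial of degree at most $e$ in the first group of parameters and at most $e'$ in the second. Put
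\[
Z=M\binom{|G|e+p}{p}\binom{|G|e'+p'}{p'} .
\]
Then some subset of $G$ of size at most $1+\log Z/\log(1/\rho)$ detects every member whose moments vanish on at most a fraction $\rho$ of $G$.
\end{lem}

\begin{proof}
We first bound the number of zero sets $\{s\in G:\mu[s]=0\}$, following \citet{rbg}. Within one family, choose a parameter point for each zero set, and multiply the polynomials that do not vanish at that point. The product is nonzero at another chosen point only if the zero set of that point is contained in the first zero set. Ordering the zero sets by size gives a triangular evaluation matrix with nonzero diagonal. The products are thus linearly independent, and they lie in a space of dimension $Z/M$. So there are at most $Z$ zero sets in all.

Now draw $n$ independent uniform elements of $G$. The probability that they all lie in some zero set of density at most $\rho$ is at most $Z\rho^n$. This is less than one when $n>\log Z/\log(1/\rho)$.
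\end{proof}

\begin{lem}\label{lem:few}
Let $0<\delta<1$, $R\ge2$ and $dk\le R^{1-\delta}$. Some set of $O(n/\delta)$ exponents in $\{0,\dots,R\}^d$ detects every nonzero signed multiset that has at most $n$ terms and at most $k$ values in each coordinate.
\end{lem}

\begin{proof}
For each $F$, apply Lemma \ref{lem:hit} with $G=[R]^F$ and $\rho=R^{-\delta}$. Use one family for each list of signs, so that $M\le2^{n+1}$, $p=dn$, $e=dR$ and $p'=0$. Then $\log Z=O(n\log R)$. The union of the resulting sets works by Lemma \ref{lem:density}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:monomial}]
For bounded $J$, take all exponents. Let $J$ be large. By Lemma \ref{lem:reduce}, it suffices to detect every nonzero difference $\mu$ of two multisets of size $J$ in $[0,\infty)^I$. Such a $\mu$ has at most $2J$ terms. It also has $\mu[0]=0$, so the exponent $0$ can be discarded whenever it is selected. We construct $S$ independently of $\mu$, and show that $\mu=0$ if its moments vanish on $S$.

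Single out one coordinate and write $x=(t,w)$. Let $\mu_t$ be the fiber of $\mu$ at $t$, regarded as a signed multiset in $w$. Let $\mathcal P(n)$ be the statement that every nonzero fiber with $t>0$ has at least $n$ terms. Under $\mathcal P(n)$ there are at most $2J/n$ such fibers.

\emph{Step 1: $\mathcal P(4)$.} Include $t,\dots,t^J$. The two multisets then have the same $t$-coordinates, with multiplicity. So each fiber has equally many positive and negative terms, and there are at most $J$ nonzero fibers. Include $t^kw_i$ for $0\le k<J$ and all $i$. Since Vandermonde matrices are invertible, the first moments of every fiber vanish. This excludes fibers with two terms, and proves $\mathcal P(4)$.

\emph{Step 2: from $\mathcal P(n)$ to $\mathcal P(2n)$, for $4\le n<\log J$.} Apply Lemma \ref{lem:few} with $d=I-1$, $k=2n$, $R=(2nI)^2$ and $\delta=1/2$. It gives $O(n)$ exponents $\alpha$ that detect every nonzero fiber with at most $2n$ terms. Include $t^kw^\alpha$ for these $\alpha$ and for $1\le k\le2J/n$. These are $O(J)$ monomials, of degree at most $J/2+O(\log^2J)\le J$. By Vandermonde again, $\mu_t[\alpha]=0$ for all $t>0$ and all these $\alpha$. This proves $\mathcal P(2n)$.

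\emph{Step 3: from $\mathcal P(n)$ to $\mathcal P(n^2)$, for $\log J\le n\le J^{1/4}$.} Put $R=n^3$. For each set $F$ of $w$-coordinates, let
\[
G_F=\{1,\dots,\lfloor J/2\rfloor\}\times[R]^F .
\]
These exponents have degree at most $J/2+IJ^{3/4}\le J$, and the fiber $t=0$ does not contribute to their moments.

Suppose that $\mathcal P(n)$ holds and $\mathcal P(n^2)$ fails. Apply Lemma \ref{lem:density} to a nonzero fiber with $t>0$ and fewer than $n^2$ terms. For some $F$, its moment is nonzero outside a fraction $I/n$ of the exponents $\alpha\in[R]^F$. For each remaining $\alpha$, the function $k\mapsto\sum_{t>0}t^k\mu_t[\alpha]$ has fewer than $2J/n$ zeros. So the moments of $\mu$ vanish on at most a fraction $(I+5)/n\le n^{-1/2}$ of $G_F$.

To apply Lemma \ref{lem:hit}, list the terms with $t>0$ fiber by fiber. Record their signs and the places where a new fiber begins. This gives $M\le4^{2J+1}$ families. The parameters are the $p\le2J/n$ values of $t$, with $e=J$, and the $w$-coordinates, with $e'=IR$. Adding unused parameters, take $p'=2IJ$. Since $|G_F|\le JR^{I-1}$,
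\[
\log\binom{|G_F|e+p}{p}=O\Big(\frac Jn\log J\Big)=O(J),
\]
\[
\log\binom{|G_F|e'+p'}{p'}\le p'\Big(1+\log\Big(1+\frac{|G_F|e'}{p'}\Big)\Big)=O(J\log n).
\]
Thus $\log Z=O(J\log n)$. With $\rho=n^{-1/2}$, Lemma \ref{lem:hit} gives $O(J)$ exponents for each $F$. Include them all. They detect every $\mu$ that satisfies $\mathcal P(n)$ but not $\mathcal P(n^2)$, so $\mathcal P(n^2)$ holds.

\emph{Step 4: conclusion.} After $O(\log\log J)$ applications of Steps 2 and 3, $\mathcal P(n)$ holds for some $n>J^{1/4}$. Carry this out with each coordinate in the role of $t$. Every coordinate then takes at most $2J^{3/4}+1$ values on the support of $\mu$. Lemma \ref{lem:few}, with $R=\lfloor J/I\rfloor$ and $\delta=1/5$, gives $O(J)$ further exponents of degree at most $J$ that detect any such nonzero $\mu$. Including them forces $\mu=0$. In total, $|S|=O(J\log\log J)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:higher}]
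Apply Lemma \ref{lem:few} with $d=I$, $n=k=2J$, $\delta=\varepsilon/(1+\varepsilon)$ and $R=\lceil(2IJ)^{1+\varepsilon}\rceil$. Discard the exponent $0$ and use Lemma \ref{lem:reduce}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alexander and Hirschowitz(1995)]{ah}
Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{Journal of Algebraic Geometry}, 4:201--222.

\bibitem[Amir et~al.(2023)]{amir}
Amir, T., Gortler, S.~J., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{Advances in Neural Information Processing Systems}, 36.

\bibitem[Bajari et~al.(2007)]{bbl}
Bajari, P., Benkard, C.~L., and Levin, J. (2007). Estimating dynamic models of imperfect competition. \emph{Econometrica}, 75:1331--1370.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

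\bibitem[Cahill et~al.(2020)]{cahill}
Cahill, J., Contreras, A., and Contreras-Hip, A. (2020). Complete set of translation invariant measurements with Lipschitz bounds. \emph{Applied and Computational Harmonic Analysis}, 49:521--539.

\bibitem[Chen et~al.(2024)]{chen}
Chen, C., Chen, Z., and Lu, J. (2024). Representation theorem for multivariable totally symmetric functions. \emph{Communications in Mathematical Sciences}, 22:1195--1201.

\bibitem[Cornes and Hartley(2012)]{ch}
Cornes, R. and Hartley, R. (2012). Fully aggregative games. \emph{Economics Letters}, 116:631--633.

\bibitem[Draisma(2008)]{draisma}
Draisma, J. (2008). A tropical approach to secant dimensions. \emph{Journal of Pure and Applied Algebra}, 212:349--363.

\bibitem[Dym and Gortler(2025)]{dg}
Dym, N. and Gortler, S.~J. (2025). Low-dimensional invariant embeddings for universal geometric learning. \emph{Foundations of Computational Mathematics}. arXiv:2205.02956.

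\bibitem[Dym et~al.(2025)]{dwtlb}
Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

\bibitem[Fukasawa(2023)]{fukasawa}
Fukasawa, T. (2023). The use of symmetry for models with variable-size variables. arXiv preprint.

\bibitem[Heintz and Schnorr(1980)]{hs}
Heintz, J. and Schnorr, C.-P. (1980). Testing polynomials which are easy to compute. \emph{Proceedings of the 12th ACM Symposium on Theory of Computing}, 262--272.

\bibitem[Ifrach and Weintraub(2017)]{iw}
Ifrach, B. and Weintraub, G.~Y. (2017). A framework for dynamic oligopoly in concentrated industries. \emph{Review of Economic Studies}, 84:1106--1150.

\bibitem[Joshi et~al.(2023)]{joshi}
Joshi, C.~K., Bodnar, C., Mathis, S.~V., Cohen, T., and Li\`o, P. (2023). On the expressive power of geometric graph neural networks. \emph{International Conference on Machine Learning}.

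\bibitem[Reimers(2019)]{reimers}
Reimers, F. (2019). Separating invariants for two copies of the natural $S_n$-action. arXiv:1905.13608.

\bibitem[R\'onyai et~al.(2001)]{rbg}
R\'onyai, L., Babai, L., and Ganapathy, M.~K. (2001). On the number of zero-patterns of a sequence of polynomials. \emph{Journal of the American Mathematical Society}, 14:717--735.

\bibitem[Sauer(2018)]{sauer}
Sauer, T. (2018). Prony's method in several variables: symbolic solutions by universal interpolation. \emph{Journal of Symbolic Computation}, 84:95--112.

\bibitem[Schwarz(1975)]{schwarz}
Schwarz, G.~W. (1975). Smooth functions invariant under the action of a compact Lie group. \emph{Topology}, 14:63--68.

\bibitem[Sturmfels(1994)]{sturmfels}
Sturmfels, B. (1994). Viro's theorem for complete intersections. \emph{Annali della Scuola Normale Superiore di Pisa}, 21:377--386.

\bibitem[Syed et~al.(2026)]{syed}
Syed, A., Nambiar, A., and Siegel, J.~W. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

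\bibitem[Wagstaff et~al.(2022)]{wagstaff}
Wagstaff, E., Fuchs, F.~B., Engelcke, M., Osborne, M.~A., and Posner, I. (2022). Universal approximation of functions on sets. \emph{Journal of Machine Learning Research}, 23(151):1--56.

\bibitem[Weyl(1946)]{weyl}
Weyl, H. (1946). \emph{The Classical Groups}. Princeton University Press.

\bibitem[Zaheer et~al.(2017)]{zaheer}
Zaheer, M., Kottur, S., Ravanbakhsh, S., Poczos, B., Salakhutdinov, R., and Smola, A. (2017). Deep sets. \emph{Advances in Neural Information Processing Systems}, 30.

\end{thebibliography}
\end{document}
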